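# The exact rate in the invariance principle for empirical processes indexed by Lipschitz functions on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the empirical process of an i.i.d. real sample, indexed by all 1-Lipschitz functions dominated by a positive, 1-Lipschitz, square integrable envelope. For every distribution and every sample size we determine, up to absolute constants, the smallest expected uniform distance to the corresponding Gaussian process. The answer is an explicit integral in the distribution function. For bounded Lipschitz functions its order is $(\log n/n)^{1/2}$ for each non-singular law with bounded support, $n^{-1/2}\log n$ for the normal law, and $n^{-1/2}$ for the Cantor law.

*AMS Subj. Class.:* 60F17, 60F05, 62G30

*Keywords:* empirical process, invariance principle, Gaussian coupling, Lipschitz functions

## 0. Introduction

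Consider independent real random variables $\xi_1,\xi_2,\dots$ with common law $\mu$ and distribution function $F$. Write $\mu_n$ for the empirical measure of the first $n$ of them, and put
$$\alpha_n(f)=n^{1/2}\Big(\int f\,d\mu_n-\int f\,d\mu\Big),\qquad f\in L^2(\mu).$$
The Gaussian counterpart of $\alpha_n$ is the centered process $G$ with
$$\operatorname{cov}(G(f),G(g))=\int fg\,d\mu-\int f\,d\mu\int g\,d\mu .$$

Stute [15, Theorem 1.1] proved that $\alpha_n\to G$ in distribution on any class of functions which are uniformly bounded together with their first derivatives, the derivatives being locally equicontinuous. He assumed a positive continuous density and a tail condition which implies $\int\sqrt{F(1-F)}\,dx<\infty$. He also suggested that the uniform bound might be replaced by an envelope. Giné and Zinn [8] settled the qualitative question: convergence holds on the bounded Lipschitz ball if and only if $\sum_j\mu((j,j+1])^{1/2}<\infty$, and on the Lipschitz ball if and only if $\int\sqrt{F(1-F)}\,dx<\infty$. See also [2, 16].

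Less is known about the speed of convergence. If $\mu$ has bounded support, the theorem of Komlós, Major and Tusnády [12] and an integration by parts give a coupling of $\alpha_n$ and $G$ with error $O(n^{-1/2}\log n)$ on these balls. Upper bounds for general classes were obtained in [11, 13], and for classes of Lipschitz functions in [6]. A recent survey is [5, Appendix E.2]. Lower bounds are known for indicators of half-lines, boxes and balls [12, 3] and for $p$-variation norms [10], but they do not carry over to Lipschitz functions.

In this paper we find the order of the best coupling error on the class of 1-Lipschitz functions under a given envelope. The upper and the lower bound agree up to absolute constants, for all $F$ and all $n$, and no density is needed. Stute's theorem and the criteria of [8] correspond to the finiteness of our bound. For bounded support the factor $\log n$ improves to $(\log n)^{1/2}$, which is optimal unless $\mu$ is singular. The coupling is constructed for each $n$ separately. The lower bounds concern the whole class, and a particular subclass may converge faster.

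Several ideas are borrowed. The upper bound uses the conditional quantile construction of [12], written as a Haar expansion as in [11, 13]; our contribution there is a partition adapted to $F$. That third moments obstruct normal approximation in the mean goes back to Esseen [7]. The use of orthogonal functions to bound couplings from below is due to Beck [3]. To add up the contributions of many scales while keeping a derivative bounded, we use a damping factor in the spirit of Halász's Riesz products [9] and of the stopping argument in [1].

## 1. The invariance principle

Throughout, $H:\mathbb R\to(0,\infty)$ is a function such that

(i) $|H(x)-H(y)|\le|x-y|$ for all $x,y$;

(ii) $\int H^2d\mu<\infty$.

We put
$$\mathcal F=\{f:\ |f|\le H,\ |f(x)-f(y)|\le|x-y|\text{ for all }x,y\}.$$
For $H=1$ this is the bounded Lipschitz ball, which contains, up to a constant factor, every class treated in [15]. For $H=1+|x|$ it is the whole Lipschitz ball, modulo constants. Any envelope that is bounded away from zero on compact sets may be replaced by its largest 1-Lipschitz minorant, so (i) costs nothing. Condition (ii) is needed to define $G$, because $H\in\mathcal F$.

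Under locally uniform convergence $\mathcal F$ is a compact metrizable space, in which the smooth functions are dense, and $\alpha_n$ is a random element of $C(\mathcal F)$. We write $\|\cdot\|$ for the supremum norm over a countable dense subclass. Our processes are continuous in mean square, so almost surely the choice of this subclass is immaterial. Lebesgue measure is denoted by $|\cdot|$. In this section $c$, $C$ and the constants in $\asymp$ and $O(\cdot)$ are positive and absolute.

For $x\in\mathbb R$ put $s_k=2^{-k}H(x)$ and
$$
\begin{aligned}
u_0(x)&=\min\{F(x),\ 1-F(x),\ F(x+s_1)-F(x-s_1)\},\\
u_k(x)&=\min\{F(x+s_k)-F(x),\ F(x)-F(x-s_k)\},\qquad k\ge1 .
\end{aligned}
$$
The sequence $u_k(x)$ decreases to zero. Define
$$r_n=\int_{-\infty}^{\infty}\Big(\sum_{k\ge0}\frac{u_k(x)-u_{k+1}(x)}{1+n\,u_k(x)}\Big)^{1/2}dx,\qquad n\ge0. \tag{1.1}$$
In particular $r_0=\int\sqrt{u_0}\,dx$.

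**Theorem 1.1.** *Let $F$ be any distribution function, let $H$ satisfy (i) and (ii), and let $n\ge1$.*

(a) *Whatever the joint distribution of $\alpha_n$ and $G$,*
$$\mathbb E\|\alpha_n-G\|\ge c\,r_n .$$

(b) *If $r_0<\infty$, then $G$ can be constructed together with $\alpha_n$ so that it has continuous paths on $\mathcal F$ and*
$$\big(\mathbb E\|\alpha_n-G\|^2\big)^{1/2}\le C\,r_n .$$

*In particular, $\alpha_n\to G$ in distribution in $C(\mathcal F)$ if and only if $r_0<\infty$.*

We first comment on (1.1). Clearly $(1+n)^{-1/2}r_0\le r_n\le r_0$. If $r_0<\infty$, then $r_n\to0$ by dominated convergence. Since $u_0\le2F(1-F)$, this is the case under the hypotheses of [15].

The integrand essentially counts scales. Call the intervals $[2^i/n,2^{i+1}/n)$, $i\ge0$, *blocks*, and let $N(x)$ be the number of blocks visited by the sequence $(u_k(x))_{k\ge0}$. Then
$$n^{1/2}r_n\asymp\int\min(1,nu_0)^{1/2}dx+\int N^{1/2}dx. \tag{1.2}$$
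To see this, multiply the series in (1.1) by $n$. The terms with $u_k$ in a given block add up to at most $2$, and those with $u_k<1/n$ to at most $\min(1,nu_0)$. Conversely, the whole sum is at least $nu_0/(1+nu_0)$. If block $i$ is visited, the terms with $2^{i-1}\le nu_k<2^{i+1}$ add up to at least $1/6$, and each term is used for at most two values of $i$.

For the proof, let $Q(t)=\inf\{x:F(x)\ge t\}$ and $m=Q(1/2)$. Starting from $x_0=m$, define
$$x_{j+1}=x_j+H(x_j)/8\quad(j\ge0),\qquad x_{j-1}=x_j-H(x_j)/8\quad(j\le0).$$
The intervals $I_j=(x_{j-1},x_j]$ partition $\mathbb R$, and
$$7|I_j|\le H\le9|I_j|\quad\text{on the closure of }I_j. \tag{1.3}$$
Hence neighbouring intervals have comparable lengths. For $x\in I_j$, the interval $(x-s_1,x+s_1]$ contains $I_{j-1}\cup I_j\cup I_{j+1}$.

By a *cell* we mean either $I_*=I_0\cup I_1$ or one of the remaining $I_j$. For a cell $I=(a,b]\ne I_*$, put $c_I=a$ and $\chi_x=1_{(x,b]}$ for $x\in I$. For $I_*=(a,b]$, put $c_{I_*}=m$, and let $\chi_x=1_{(x,b]}$ if $x\ge m$ and $\chi_x=-1_{(a,x]}$ if $x<m$. Every $f\in\mathcal F$ then satisfies
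$$f=\sum_I\Big(f(c_I)1_I+\int_If'(x)\chi_x\,dx\Big), \tag{1.4}$$
pointwise and in $L^2(\mu)$. Finally, write $D=n^{1/2}(\alpha_n-G)$.

The coupling rests on the following result of Rio [14, Theorem 4.1]. If $X_i$ are finitely many independent centered variables with total variance $v>0$, and $\gamma$ is a standard normal variable coupled monotonically with their sum, then
$$\mathbb E\Big(\sum X_i-v^{1/2}\gamma\Big)^2\le Cv^{-1}\sum\mathbb EX_i^4 . \tag{1.5}$$
For a centered binomial variable the right-hand side is at most $C$, whatever the parameters.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and put $S(g)=\sum_i(g(U_i)-\int g)$. Consider a sequence of finite partitions of $(0,1)$, starting with the trivial one. At step $l$, one set $A_l$ is split into two sets $A_l',A_l''$ of positive measure. Assume that the partitions generate the Borel sets modulo null sets. Let $\Delta_l(g)$ be the mean of $g$ over $A_l'$ minus its mean over $A_l''$.

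**Lemma 1.2.** *There is a centered Gaussian process $S'$ with the covariance of $S$ such that, for all $g\in L^2(0,1)$,*
$$\mathbb E(S(g)-S'(g))^2\le C\sum_l\Delta_l(g)^2\min(1,n|A_l|). \tag{1.6}$$

**Proof.** Put $q_l=|A_l'|/|A_l|$ and $e_l=1_{A_l'}-q_l1_{A_l}$. Then $g=\int g+\sum_l\Delta_l(g)e_l$ is an orthogonal expansion.

Let $\#A$ be the number of $U_i$ in $A$. Given the counts and the auxiliary randomization of the earlier steps, $\#A_l'$ is binomial with parameters $\#A_l$ and $q_l$. Let $\gamma_l$ be the standard normal variable obtained from it by the randomized conditional quantile transformation. It is independent of the earlier steps, so the $\gamma_l$ are i.i.d. Set
$$S'(1)=0,\qquad S'(e_l)=\big(n|A_l|q_l(1-q_l)\big)^{1/2}\gamma_l,$$
and extend by linearity and continuity.

The variables $\zeta_l=S(e_l)-S'(e_l)$ are martingale differences, hence orthogonal. We have
$$\zeta_l=\Big[\#A_l'-q_l\#A_l-\sqrt{\#A_l\,q_l(1-q_l)}\,\gamma_l\Big]+\sqrt{q_l(1-q_l)}\,\Big(\sqrt{\#A_l}-\sqrt{n|A_l|}\Big)\gamma_l .$$
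The first term has bounded second moment by (1.5), applied conditionally. The second moment of the other term is at most $\operatorname{Var}(\#A_l)/(n|A_l|)\le1$. Also $\mathbb E\zeta_l^2\le4\operatorname{Var}S(e_l)\le n|A_l|$. This gives (1.6). □

**Lemma 1.3.** *There is a coupling such that, for every cell $I$ and almost every $x$,*
$$\mathbb ED(1_I)^2\le C\min(1,n\operatorname{Var}_\mu1_I),\qquad \mathbb ED(\chi_x)^2\le C\min(1,n\operatorname{Var}_\mu\chi_x)+CN(x).$$

**Proof.** Take $\xi_i=Q(U_i)$ and $G(f)=n^{-1/2}S'(f\circ Q)$. We always have $\mathbb ED(f)^2\le4n\operatorname{Var}_\mu f$. It therefore suffices to choose the splittings so that the sum in (1.6) is at most $C$ for $g=1_I\circ Q$, and at most $C(1+N(x))$ for $g=\chi_x\circ Q$.

A cell $(a,b]$ corresponds, up to a null set, to the interval $(F(a),F(b))$. List the nonempty intervals of this form as $K_1,K_2,\dots$ in order of decreasing length, and split them off one at a time. Suppose $|g|\le1_{K_j}$. The coefficient belonging to the removal of $K_l$ has modulus at most $1/(j-l)$ if $l<j$, at most $1$ if $l=j$, and it vanishes if $l>j$. So these splittings contribute at most $C$.

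Put $\nu(J)=|\{x:F(x)\in J\}|$. We call the $K_j$ *pieces*, and subdivide every piece $J$ by the following round of cuts.

- Cut $J$ at a median of $\nu$ restricted to $J$, or at its midpoint if $\nu(J)=0$.
- Bisect each of the two resulting intervals $(a,b)$.
- Then bisect $(a,a+2\delta)$ and $(b-2\delta,b)$ for $\delta=(b-a)/4,(b-a)/8,\dots$ in turn.

The open intervals between consecutive cuts are new pieces, and are treated in the same way. A new piece $J'\subset J$ satisfies
$$\nu(J')\le\tfrac12\nu(J),\qquad|J'|\le\tfrac14|J|,\qquad\operatorname{dist}(J',\partial J)\ge|J'|. \tag{1.7}$$
Each splitting has finitely many predecessors, so all of them can be arranged in one sequence. By (1.7) they generate the Borel sets modulo null sets.

The cuts inside pieces contribute nothing for $g=1_I\circ Q$. Now let $g=\chi_x\circ Q$ and $t=F(x)$. Only intervals having $t$ in their interior contribute, each with $|\Delta_l(g)|\le1$. For the bisection of $(a,a+2\delta)$ with $a<t\le a+\delta$ we have $|\Delta_l(g)|=(t-a)/\delta$, and similarly at $b$. Thus the round that subdivides $J$ contributes at most $C\min(1,n|J|)$.

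Let $J_1\supset J_2\supset\cdots$ be the pieces containing $t$, and let $d$ of them have length at least $1/n$. The total contribution is at most $C(1+d)$. Discarding a null set of $x$, we may assume $\nu(J_i)>0$ for all $i$.

For $4\le i<d$ choose $k$ with $\nu(J_i)<s_k\le2\nu(J_i)$. Then $s_k\le\nu(J_{i-3})/4$. Since $\nu(J_1)$ is at most the length of the cell, (1.3) shows that $k\ge1$. The set $\{F\in J_i\}$ is an interval of length $\nu(J_i)$ containing $x$, so neither of the points $x\pm s_k$ belongs to it. On the other hand, at least one of them belongs to $\{F\in J_{i-3}\}$. By (1.7),
$$1/n\le|J_{i+1}|\le u_k(x)\le|J_{i-3}| .$$
For $i=4,9,14,\dots$ these values lie in different blocks. Hence $d\le5N(x)+4$. □

**Lemma 1.4.** *Let $\psi(s)=\min(b,s)^{1/2}$, where $0<b\le\infty$. Then*
$$\sum_I\Big(H(c_I)\psi(\operatorname{Var}_\mu1_I)+\int_I\psi(\operatorname{Var}_\mu\chi_x)\,dx\Big)\le C\int\psi(u_0)\,dx .$$

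**Proof.** For a cell $I_j\neq I_*$ both variances are at most $\mu(I_j)$. Moreover, $u_0\ge\mu(I_j)$ almost everywhere on the neighbour $I_{j\pm1}$ that lies towards $m$.

For $x\in I_*$ we have $\operatorname{Var}_\mu\chi_x\le\int|\chi_x|d\mu\le u_0(x)$. Furthermore,
$$\operatorname{Var}_\mu1_{I_*}\le\min\{\mu(I_*),F(x_{-1})\}+\min\{\mu(I_*),1-F(x_1)\}.$$
The first term is at most $u_0$ almost everywhere on $I_0$, and the second is at most $u_0$ on $I_1$. The lemma follows from (1.3) and the subadditivity of $\psi$. □

We turn to the lower bound, and fix an arbitrary joint distribution of $\alpha_n$ and $G$. The span of $\mathcal F$ is dense in $L^2(\mu)$, so $D$ extends to $L^2(\mu)$ by linearity and continuity in mean square. Let $\varepsilon(x)$ be a measurable version of $D(1_{(-\infty,x]})$. For a bounded Borel set $B$ put
$$[\varepsilon]_B=\sup\Big\{\int h\varepsilon\,dx:\ |h|\le1_B,\ \int h\,dx=0\Big\}=\inf_{z\in\mathbb R}\int_B|\varepsilon-z|\,dx .$$
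The supremum may be restricted to a fixed countable family of functions $h$. For each admissible $h$, the primitive $f(y)=\int_{-\infty}^yh$ satisfies
$$D(f)=-\int h\varepsilon\,dx\quad\text{a.s.} \tag{1.8}$$

Let $V_j^\circ$ and $V_j$ be obtained by extending $I_j$ on both sides by $5|I_j|$ and $6|I_j|$, respectively. For $y\in V_j^\circ$ put
$$v_j(y)=\min\{F(y),1-F(y),\mu(V_j^\circ)\},$$
and let $W_j=\{y\in V_j^\circ:nv_j(y)\ge1\}$. By (1.3), $u_0\le v_j$ on $I_j$. In particular $N=0$ on $I_j\setminus W_j$.

**Lemma 1.5.** *If, for each $j$, the sets $B_{j,1},B_{j,2},\dots$ are disjoint Borel subsets of $V_j$, then*
$$\sum_{j,i}[\varepsilon]_{B_{j,i}}\le C\|D\|\quad\text{a.s.} \tag{1.9}$$
*Moreover,*
$$|W_j|+\int_{I_j}\min(1,nu_0)^{1/2}dx\le C\,\mathbb E[\varepsilon]_{V_j}. \tag{1.10}$$

**Proof.** By (1.3), $|I_j|\le H\le15|I_j|$ on $V_j$. So if $y\in V_j$, then $I_j$ has length at least $H(y)/15$ and lies within distance $7H(y)$ of $y$. Thus the $V_j$ have bounded overlap.

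Take finitely many functions $h_{j,i}$ admissible for $B_{j,i}$. The primitive of $\sum_ih_{j,i}$ is 1-Lipschitz, vanishes off $V_j$, and is bounded on $V_j$ by $|V_j|\le13H$. Hence the primitive of $\sum_{j,i}h_{j,i}$ belongs to $C\mathcal F$, and (1.9) follows from (1.8).

Next let $q=|F(y)-F(z)|$. The variable $\varepsilon(y)-\varepsilon(z)$ is the difference of a variable with values in a translate of $\mathbb Z$ and a normal variable of variance $\sigma^2=nq(1-q)$. If $\sigma>0$, the latter is within distance $s$ of that translate with probability at most $Cs(1+1/\sigma)$. Therefore
$$\mathbb E|\varepsilon(y)-\varepsilon(z)|\ge c\min(1,\sigma).$$

A point $y\in V_j^\circ$ divides $V_j^\circ$ into two parts, one of which has at least half its mass. For almost all $z\in V_j\setminus V_j^\circ$ on that side we have $q\ge v_j(y)/2$ and $1-q\ge v_j(y)$. These $z$ form a set of measure $|V_j|/13$. Since
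$$\iint_{V_j\times V_j}|\varepsilon(y)-\varepsilon(z)|\,dy\,dz\le2|V_j|\,[\varepsilon]_{V_j},$$
we obtain $\int_{V_j^\circ}\min(1,nv_j)^{1/2}dy\le C\,\mathbb E[\varepsilon]_{V_j}$. This implies (1.10). □

To recover the second term of (1.2) we use two dyadic grids. Their intervals of level $l$ are $\omega+2^{-l}[i,i+1)$, $i\in\mathbb Z$, where $\omega=0$ or $\omega=1/3$. A *tree* consists of all intervals of one grid whose level lies in a fixed residue class modulo $5$ and satisfies
$$\kappa/n\le2^{-l}\le2^{-8}.$$
Here $\kappa\ge1$ is an absolute constant, to be fixed in the next proof. There are ten trees. Each member $J$ of a tree is divided into $32$ equal *children*. Two children are *distant* if another child lies between them.

Fix a tree $\mathcal T$ and a bounded Borel set $B$. Let $\lambda$ be the image under $F$ of Lebesgue measure on $B$. For $J\in\mathcal T$ choose distant children $J',J''$, with $J'$ on the left, which maximize
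$$\rho_J=\min\{\lambda(J'),\lambda(J'')\}.$$
Put
$$h_J=\rho_J\Big(\frac{1_{J'}}{\lambda(J')}-\frac{1_{J''}}{\lambda(J'')}\Big),$$
with $h_J=0$ if $\rho_J=0$. Then $|h_J|\le1$, $\int h_Jd\lambda=0$ and $\int|h_J|d\lambda=2\rho_J$. If $J\subsetneq K$ are members of $\mathcal T$, then $h_K$ takes a constant value $h_K(J)$ on $J$.

The next lemma is the main step of the lower bound.

**Lemma 1.6.** *Let $L\ge1$, and let $\mathcal S\subset\{J\in\mathcal T:\rho_J>0\}$ satisfy $\sum_{J\in\mathcal S}|h_J|\le2L$ everywhere. Then*
$$\mathbb E[\varepsilon]_B\ge cL^{-1/2}\sum_{J\in\mathcal S}\rho_J .$$

**Proof.** All intervals below belong to the finite family $\mathcal S$. Put
$$f_J(y)=\rho_J^{-1}\int_{-\infty}^yh_J(F(x))1_B(x)\,dx,\qquad g_J(s)=f_J(Q(s))=\rho_J^{-1}\int_{t<s}h_J(t)\,d\lambda(t).$$
Then $0\le g_J\le1_J$, and $g_J=1$ on a child between $J'$ and $J''$. Since $|J|\le2^{-8}$, the second and third central moments of $g_J(U_1)$ are both at least $|J|/32-3|J|^2\ge|J|/64$. Both are at most $|J|$. Put $\sigma_J^2=n\operatorname{Var}g_J(U_1)$ and
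$$Y_J=n^{1/2}\alpha_n(f_J)/\sigma_J,\qquad Y_J'=n^{1/2}G(f_J)/\sigma_J .$$

Let $\varphi(s)=\sin s-\frac12e^{3/2}\sin2s$. For a standard normal $\gamma$,
$$\mathbb E\varphi'(\gamma)=0,\qquad\mathbb E\varphi'''(\gamma)=3e^{-1/2}. \tag{1.11}$$
Let $a=\eta L^{-1/2}$, where $\eta\in(0,1)$ will be a small absolute constant. For $y\in\mathbb R^{\mathcal S}$ define
$$M_J(y)=a\sum_{K\supsetneq J}h_K(J)\varphi'(y_K),\qquad\Phi_J(y)=\varphi(y_J)\cos M_J(y),$$
$$\Lambda(y)=a\sum_J\rho_J\sigma_J\Phi_J(y).$$
We shall prove that
$$|\Lambda(Y)-\Lambda(Y')|\le C[\varepsilon]_B\quad\text{a.s.}, \tag{1.12}$$
$$\mathbb E\Lambda(Y)-\mathbb E\Lambda(Y')\ge ca\sum_J\rho_J . \tag{1.13}$$
Together these give the lemma.

*Proof of (1.12).* Differentiation gives $\partial_K\Lambda=\rho_K\sigma_Kb_K$, where
$$b_K=a\varphi'(y_K)\cos M_K-a^2\varphi''(y_K)\sum_{J\subsetneq K}\frac{\rho_J\sigma_J}{\rho_K\sigma_K}\,h_K(J)\,\varphi(y_J)\sin M_J .$$
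We have $\sigma_J/\sigma_K\le8(|J|/|K|)^{1/2}$. Since $\rho_J\le\lambda(J)$, the sum of $\rho_J|h_K(J)|$ over the intervals $J\subsetneq K$ of one level is at most $2\rho_K$. Hence, uniformly in $y$,
$$b_K=a\varphi'(y_K)\cos M_K+O(a^2). \tag{1.14}$$

Fix $t$, and let $K_1\supset K_2\supset\cdots$ be the members of $\mathcal S$ containing $t$. Put $z_i=ah_{K_i}(t)\varphi'(y_{K_i})$. Then $M_{K_i}=z_1+\dots+z_{i-1}$, and Taylor's formula yields
$$\Big|\sum_iz_i\cos M_{K_i}-\sin\sum_iz_i\Big|\le\frac12\sum_iz_i^2\le Ca^2L\le C .$$
With (1.14) this shows that $|\sum_Kb_K(y)h_K(t)|\le C$ for all $y$ and $t$. By the mean value theorem and (1.8), there is a point $y$ with
$$\Lambda(Y)-\Lambda(Y')=\sum_Kb_K(y)\rho_KD(f_K)=-\int_B\sum_Kb_K(y)h_K(F(x))\,\varepsilon(x)\,dx .$$
The factor multiplying $\varepsilon$ is bounded by $C$ and has integral zero over $B$. This proves (1.12).

*Proof of (1.13).* Only the marginal laws matter here. Fix $J$ and put $\beta=(n|J|)^{-1/2}\le\kappa^{-1/2}$, so that $\beta\le1/\sigma_J\le8\beta$. The function $\Phi_J$ depends only on the coordinates $K\supseteq J$. We retain only these, and write $|y|_1=\sum_{K\supseteq J}|y_K|$. Let
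$$\Phi_J^*=\partial_J^3\Phi_J=\varphi'''(y_J)\cos M_J .$$
Every partial derivative of $\Phi_J$ or $\Phi_J^*$ of order at most four is bounded by $C$. It is bounded by $Ca$ if it involves a coordinate $K\ne J$.

In law, $Y=\sum_{i\le n}X_i$ and $Y'=\sum_{i\le n}X_i'$. Here $X_{i,K}=(g_K(U_i)-\int g_K)/\sigma_K$, the $X_i'$ are centered Gaussian vectors with the same covariance, and all $2n$ vectors are independent. For $r=3,4$, the $L^r$ norm of $X_{i,K}$ is at most $Cn^{-1/2}|K|^{1/r-1/2}$. The same holds for $X_{i,K}'$, whose $L^r$ norm is comparable to its $L^2$ norm. The lengths $|K|$ grow geometrically, so Minkowski's inequality gives
$$n\,\mathbb E|X_1|_1^r+n\,\mathbb E|X_1'|_1^r\le C\beta^{r-2},\qquad r=3,4. \tag{1.15}$$

We use Lindeberg's replacement method. Put $Z_i=\sum_{l<i}X_l+\sum_{l>i}X_l'$, and expand $\Phi_J(Z_i+X_i)-\Phi_J(Z_i+X_i')$ to third order. In expectation the terms of order one and two cancel, and the Gaussian term of order three vanishes. By (1.15), the remainders total $O(\beta^2)$, and the third order terms involving some $K\ne J$ total $O(a\beta)$. Thus
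$$\mathbb E\Phi_J(Y)-\mathbb E\Phi_J(Y')=\frac16\,\mathbb EX_{1,J}^3\sum_{i\le n}\mathbb E\Phi_J^*(Z_i)+O(a\beta+\beta^2). \tag{1.16}$$

In $Z_i$ replace the remaining $X_l$ by $X_l'$, now expanding to second order, and then add the missing summand $X_i'$. Since $1/n\le\beta^2$, (1.15) gives
$$|\mathbb E\Phi_J^*(Z_i)-\mathbb E\Phi_J^*(Y')|\le C\beta+C(\beta/n)^{1/3}\le C\beta .$$

For $K'\subset K$, the correlation of the standard normal variables $Y_K'$ and $Y_{K'}'$ has modulus at most $64(|K'|/|K|)^{1/2}$. By (1.11) and the Hermite expansion of $\varphi'$,
$$|\mathbb E\varphi'(Y_K')\varphi'(Y_{K'}')|\le C(|K'|/|K|)^{1/2}.$$
Consequently $\mathbb EM_J(Y')^2\le Ca^2\sum_{K\supsetneq J}h_K(J)^2\le C\eta^2$. Using (1.11) again, we get
$$\mathbb E\Phi_J^*(Y')\ge3e^{-1/2}-C\eta^2 .$$

For small $\eta$ and large $\kappa$ we therefore have $\mathbb E\Phi_J^*(Z_i)\ge1$ for all $i$. Also $n\mathbb EX_{1,J}^3\ge1/(64\sigma_J)$. So (1.16) is at least
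$$\sigma_J^{-1}\big(1/384-C\eta-C\kappa^{-1/2}\big).$$
We fix $\eta$ and $\kappa$ so that the bracket is positive, and (1.13) follows. □

For the next two lemmas fix $j$. Write $W=W_j$, and let $\nu$ now denote the image under $F$ of Lebesgue measure on $W$. For $t\in J$, let $J^t$ be the union of the children of $J$ that are distant from the child containing $t$. With $0/0=0$, put
$$\tau_{\mathcal T}(t)=\sum_{J\in\mathcal T,\ J\ni t}\frac{\nu(J^t)}{\nu(J)} .$$

**Lemma 1.7.** *For each tree $\mathcal T$ there are disjoint Borel sets $B_i\subset W$ such that*
$$\int_W\tau_{\mathcal T}(F(x))^{1/2}dx\le C|W|+C\sum_i\mathbb E[\varepsilon]_{B_i}.$$

**Proof.** Let $B_i=\{x\in W:2^i\le\tau_{\mathcal T}(F(x))<2^{i+1}\}$, $i\ge4$. The rest of $W$, together with those $B_i$ for which $|B_i|\le2^{-i}|W|$, contributes at most $C|W|$.

Consider one of the other sets $B=B_i$. Put $L=2^i$, and form $\lambda$, $\rho_J$ and $h_J$ as above. By Lemma 1.6 it suffices to find an admissible family $\mathcal S$ with $\sum_{\mathcal S}\rho_J\ge cL|B|$. Take
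$$\mathcal S=\Big\{J\in\mathcal T:\ \rho_J>0,\ \sum_{K\in\mathcal T,\,K\supsetneq J}|h_K(J)|\le L\Big\}.$$
Then $\sum_{\mathcal S}|h_J|\le L+1$. On the set $A=\{\sum_{\mathcal T}|h_J|>L\}$ we also have $\sum_{\mathcal S}|h_J|>L$. Hence
$$L\lambda(A)\le2\sum_{\mathcal S}\rho_J . \tag{1.17}$$

Suppose $\lambda(J)>0$. Let $(p_k)$ and $(q_k)$ be the conditional probabilities of the children of $J$ under $\nu$ and $\lambda$, respectively. Put
$$\mathcal K_J=\sum_k q_k\log(q_k/p_k)\ge\sum_k(\sqrt{p_k}-\sqrt{q_k})^2 .$$
We have $p_l\le2q_l+2(\sqrt{p_l}-\sqrt{q_l})^2$. For $|k-l|\ge2$ we also have $\lambda(J)q_kq_l\le\rho_J(q_k+q_l)$. Therefore
$$\int_J\frac{\nu(J^t)}{\nu(J)}\,d\lambda(t)=\lambda(J)\sum_{|k-l|\ge2}q_kp_l\le128\rho_J+2\lambda(J)\mathcal K_J . \tag{1.18}$$

The sum $\sum_{\mathcal T}\lambda(J)\mathcal K_J$ telescopes to the difference of the values of $\sum_J\lambda(J)\log(\lambda(J)/\nu(J))$ at two levels of the grid. At every level this expression is at most $0$, because $\lambda\le\nu$. By Jensen's inequality it is at least $|B|\log(|B|/|W|)$. Thus
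$$\sum_{\mathcal T}\lambda(J)\mathcal K_J\le|B|\log L .$$

If $J$ meets $A^c$, then either $J\in\mathcal S$ or $\rho_J=0$. Since $\tau_{\mathcal T}\ge L$ holds $\lambda$-almost everywhere, summing (1.18) over these $J$ gives
$$L\lambda(A^c)\le128\sum_{\mathcal S}\rho_J+2|B|\log L .$$
Add (1.17), and note that $2\log L\le L/2$ for $L\ge16$. We obtain $\sum_{\mathcal S}\rho_J\ge L|B|/260$. □

**Lemma 1.8.** *For almost every $x\in I_j\cap W$,*
$$N(x)\le C+C\sum_{\mathcal T}\tau_{\mathcal T}(F(x)),$$
*where the sum is over the ten trees.*

**Proof.** Put $t=F(x)$ and $R(v)=\nu([t-v,t+v])$. For almost every $x\in W$ we have $R(v)>0$ for all $v>0$. Choose indices $0=k_1<\dots<k_{N(x)}$ such that the numbers $w_i=u_{k_i}(x)$ lie in different blocks.

If $k\ge1$ and $v<u_k(x)$, then $|F(x\pm s_k)-t|>v$ for both signs. Hence $R(v)\le2s_k$.

On the other hand, let $i\ge3$. On one of the two intervals between $x$ and $x\pm s_{k_i}$ we have $|F-t|\le w_i$. This interval lies in $V_j^\circ$. Since $\min(t,1-t)\ge u_0(x)\ge2w_i\ge w_i+1/n$, it even lies in $W$. So $R(w_i)\ge s_{k_i}$. Combining the two estimates,
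$$R(w_{i+3})\le2s_{k_{i+2}}\le\tfrac12R(w_i),\qquad3\le i\le N(x)-3. \tag{1.19}$$

Let $\delta_l=1-R(2^{-l-1})/R(2^{-l})\in[0,1]$. Recall that $1-\prod(1-\delta_l)\le\sum\delta_l$. By (1.19), the sum of $\delta_l$ over those $l$ for which $[2^{-l-1},2^{-l}]$ meets $[w_{i+3},w_i]$ is at least $1/2$. Each $l$ occurs for a bounded number of $i$. Hence
$$N(x)\le C+C\sum_{l:\ 1/n\le2^{-l}\le1}\delta_l . \tag{1.20}$$

At level $l$, the endpoints of one grid are at distance at least $2^{-l}/3$ from those of the other. So $[t-2^{-l-3},t+2^{-l-3}]$ is contained in an interval $J$ of level $l$ of one of the grids. The set $J\setminus J^t$ lies within distance $2^{-l-4}$ of $t$, and therefore $\nu(J^t)/\nu(J)\ge\delta_{l+3}$. Thus, with a bounded number of exceptions, the terms of (1.20) are dominated by distinct terms of $\sum_{\mathcal T}\tau_{\mathcal T}(t)$. □

**Proof of Theorem 1.1.** By (1.10) and Lemmas 1.7 and 1.8,
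$$\int_{I_j}\big(\min(1,nu_0)^{1/2}+N^{1/2}\big)dx\le C\,\mathbb E[\varepsilon]_{V_j}+C\sum_{\mathcal T}\sum_i\mathbb E[\varepsilon]_{B_{j,\mathcal T,i}} .$$
For fixed $j$ and $\mathcal T$, the sets $B_{j,\mathcal T,i}\subset V_j$ are disjoint. Sum over $j$, and apply (1.9) once to the $V_j$ and once for each tree. By (1.2) we get $n^{1/2}r_n\le C\,\mathbb E\|D\|$, which is (a).

For (b), take the coupling of Lemma 1.3 and a measurable version of $x\mapsto G(\chi_x)$. By Lemma 1.4 with $b=\infty$, the series
$$\sum_I\Big(f(c_I)G(1_I)+\int_If'(x)G(\chi_x)\,dx\Big)$$
almost surely converges uniformly in $f\in\mathcal F$. By (1.4), its sum is a version of $G$. Each term is continuous on $\mathcal F$, because convergence in $\mathcal F$ implies weak-star convergence of the derivatives. So this version has continuous paths, and
$$\|D\|\le\sum_IH(c_I)|D(1_I)|+\int|D(\chi_x)|\,dx .$$
Now apply Minkowski's inequality, Lemma 1.3, and Lemma 1.4 with $b=1/n$. They bound $(\mathbb E\|D\|^2)^{1/2}$ by a constant times the right-hand side of (1.2). This proves (b).

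If $r_0<\infty$, then $r_n\to0$, and (b) gives convergence in distribution. Conversely, a Gaussian limit in $C(\mathcal F)$ has an integrable norm, and $\mathbb E\|\alpha_1\|\le2\int H\,d\mu$. So (a) yields $r_1<\infty$, and hence $r_0<\infty$. □

## 2. Rates for particular distributions

In this section constants may depend on $F$ and $H$. If $\mu$ has an absolutely continuous part, as it does in [15], an error of order $(\log n/n)^{1/2}$ occurs with overwhelming probability.

**Theorem 2.1.** *Assume (i) and (ii), and suppose that $\mu$ is not singular with respect to Lebesgue measure. There is a $c>0$ such that, for all large $n$ and every joint distribution of $\alpha_n$ and $G$,*
$$P\big(\|\alpha_n-G\|\le c(\log n/n)^{1/2}\big)\le2\exp\{-c(\log n)^2\}.$$
*Hence, for any copies $G_n$ of $G$ defined on the probability space of the sample,*
$$\liminf_{n\to\infty}\,(n/\log n)^{1/2}\|\alpha_n-G_n\|\ge c\quad\text{a.s.}$$

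**Proof.** Choose $\delta>0$, an index $j$ and a set $B\subset I_j$ of positive measure on which the absolutely continuous part of $\mu$ has density at least $\delta$. For any interval $J$, the interior of $\{F\in J\}$ has $\mu$-measure at most $|J|$. So the measure $\lambda$ associated with $B$ has a density bounded by $1/\delta$.

The dyadic averages of this density converge in $L^1$. It follows that the sum of $\rho_J$ over the intervals of level $l$ tends to $|B|/32$ as $l\to\infty$.

Let $\mathcal S$ consist of the members of one tree with $\rho_J>0$ and $|J|\le n^{-1/2}$, and let $L=\log_2n$. The number of levels involved is asymptotic to $L/10$. By (1.13), the function $\Lambda$ of Lemma 1.6 satisfies, for large $n$,
$$\mathbb E\Lambda(Y)-\mathbb E\Lambda(Y')\ge c(\log n)^{1/2}. \tag{2.1}$$

By (1.14) and $\rho_K\le|K|/\delta$, we have for all $y$ and $s$
$$\sum_K|\partial_K\Lambda(y)|\,\frac{g_K(s)}{\sigma_K}\le Ca\sum_{K\ni s}\rho_K\le C(nL)^{-1/2}.$$
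So changing one observation changes $\Lambda(Y)$ by at most $C(nL)^{-1/2}$. The same estimate gives $\langle\nabla\Lambda,\Gamma\nabla\Lambda\rangle\le C/L$, where $\Gamma$ is the covariance matrix of $Y'$.

We apply the bounded differences inequality and the Gaussian concentration inequality [4, Theorems 6.2 and 5.6]. They show that a one-sided deviation of size $z$ from the mean has probability at most $e^{-cLz^2}$, both for $\Lambda(Y)$ and for $\Lambda(Y')$. Take for $z$ one third of the right-hand side of (2.1). Since $|\Lambda(Y)-\Lambda(Y')|\le C\|D\|$ by (1.12) and (1.9), the first assertion follows. The second follows from the Borel–Cantelli lemma. □

To evaluate $r_n$, note that $N\le1+\log_2(nu_0)$ when $nu_0\ge1$. So (1.2) gives
$$c\int\min(1,nu_0)^{1/2}dx\le n^{1/2}r_n\le C\int\big(\log(1+nu_0)\big)^{1/2}dx . \tag{2.2}$$
In the following examples $H=1$ unless stated otherwise.

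*Bounded support.* By (2.2), $r_n=O((\log n/n)^{1/2})$. If $\mu$ is not singular, this is the exact order, by Theorems 2.1 and 1.1(b).

*Exponential tails.* Let the density $p$ be proportional to $\exp(-|x|^\theta)$, $\theta>0$, and let $H=1$ or $H=1+|x|$. Then
$$r_n\asymp n^{-1/2}(\log n)^{1/2+1/\theta},\qquad n\to\infty.$$
The upper bound follows from (2.2) and $u_0\le C\exp(-|x|^\theta/2)$. For the lower bound, let $|x|^\theta\le\frac12\log n$. Then $p(x)\ge cn^{-1/2}$, and $u_k(x)\asymp s_kp(x)$ whenever $s_k\le n^{-1/4}$. Hence $N(x)\ge c\log n$. In particular the normal law has rate $n^{-1/2}\log n$.

*Power tails.* Let $p\asymp(1+|x|)^{-1-\theta}$. Both sides of (2.2) then have the same order. For $H=1$ and $\theta>1$ we get $r_n\asymp n^{1/(1+\theta)-1/2}$. For $H=1+|x|$ and $\theta>2$ we get $r_n\asymp n^{1/\theta-1/2}$.

*The Cantor law.* If $x$ is at distance $d\le1$ from the support, then $u_k(x)=0$ for $k\ge1$ with $2^{-k}<d$. So $N(x)\le2+\log_2(1/d)$, which is integrable near the Cantor set. Thus $r_n\asymp n^{-1/2}$.

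*Two laws with the same support.* Let $\mu$ have atoms at $1/M,2/M,\dots,1$, where $M\ge2$, and let $n\ge2^M$. For equal masses, (1.2) gives $r_n\asymp(\log M/n)^{1/2}$. If the mass at $i/M$ is proportional to $2^{-i}$, the nonzero $u_k(x)$ differ by at most a factor of two, and $r_n\asymp n^{-1/2}$. Both estimates are uniform in $M$.

## 3. Distances of probability measures

The Kantorovich–Rubinstein duality on the separable Banach space $C(\mathcal F)$ turns Theorem 1.1 into a statement about functionals.

**Corollary 3.1.** *Assume (i), (ii) and $r_0<\infty$. Then, with absolute constants,*
$$c\,r_n\le\sup_\Psi|\mathbb E\Psi(\alpha_n)-\mathbb E\Psi(G)|\le C\,r_n,$$
*where $\Psi$ ranges over all 1-Lipschitz functionals on $C(\mathcal F)$.*

One such functional is the norm. For $H=1$ we have $\|\alpha_n\|=n^{1/2}d_{BL}(\mu_n,\mu)$, the statistic studied in [15, Section 2]. For $H=1+|x|$ we have $\|\alpha_n\|=n^{1/2}\int|F_n-F|\,dx$, where $F_n$ is the empirical distribution function; its limit law was obtained in [2]. In both cases, if $r_0<\infty$, Theorem 1.1(b) shows that the quadratic Wasserstein distance between the law of the statistic and that of $\|G\|$ is at most $Cr_n$. We do not claim that this bound is sharp for these two particular functionals.

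## References

[1] M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, Combinatorica 4 (1984) 259–264.

[2] E. del Barrio, E. Giné and C. Matrán, Central limit theorems for the Wasserstein distance between the empirical and the true distributions, Ann. Probab. 27 (1999) 1009–1071.

[3] J. Beck, Lower bounds on the approximation of the multivariate empirical process, Z. Wahrsch. Verw. Gebiete 70 (1985) 289–306.

[4] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities (Oxford University Press, Oxford, 2013).

[5] M.D. Cattaneo, R.P. Masini and W.G. Underwood, Higher-order Yurinskii coupling, arXiv:2611.41795 (2026).

[6] M.D. Cattaneo and R. Yu, Strong approximations for empirical processes indexed by Lipschitz functions, Ann. Statist. 53 (2025); arXiv:2406.04191.

[7] C.-G. Esseen, On mean central limit theorems, Kungl. Tekn. Högsk. Handl. Stockholm 121 (1958).

[8] E. Giné and J. Zinn, Empirical processes indexed by Lipschitz functions, Ann. Probab. 14 (1986) 1329–1338.

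[9] G. Halász, On Roth's method in the theory of irregularities of point distributions, in: Recent Progress in Analytic Number Theory, Vol. 2 (Academic Press, London, 1981) 79–94.

[10] Y.-C. Huang and R.M. Dudley, Speed of convergence of classical empirical processes in $p$-variation norm, Ann. Probab. 29 (2001) 1625–1636.

[11] V.I. Koltchinskii, Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions, J. Theoret. Probab. 7 (1994) 73–118.

[12] J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's and the sample DF. I, Z. Wahrsch. Verw. Gebiete 32 (1975) 111–131.

[13] E. Rio, Local invariance principles and their application to density estimation, Probab. Theory Related Fields 98 (1994) 21–45.

[14] E. Rio, Upper bounds for minimal distances in the central limit theorem, Ann. Inst. H. Poincaré Probab. Statist. 45 (2009) 802–817.

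[15] W. Stute, Empirical processes indexed by smooth functions, Stochastic Process. Appl. 14 (1983) 55–66.

[16] A. van der Vaart, New Donsker classes, Ann. Probab. 24 (1996) 2128–2140.
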